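# THE ISOTROPE DISCREPANCY OF SAMPLES FROM AN ARBITRARY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $D_n$ be the largest deviation, over convex Borel sets in $\mathbb R^k$, between a distribution $\mu$ and the empirical distribution of $n$ independent observations from it. With no assumption on $\mu$, we bound $\mathbb E D_n$ from above and below in terms of one geometric function of $\mu$, defined through halfspace depth. For each $0<\beta<\frac12$ this gives a necessary and sufficient condition for $D_n=O(n^{-\beta})$ almost surely. If $k\ge3$ and $\mu$ has a bounded density with respect to a product of finite measures on the line, we prove that $D_n=o(n^{-1/k})$ almost surely and in the mean. No fixed sequence of smaller order than $n^{-1/k}$ is a valid rate for all such $\mu$. This sharpens Stute's bound $O((\log n/n)^{1/k})$ and gives a negative answer to his question whether the order $n^{-1/k}$ is attained.

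*Key words and phrases.* Isotrope discrepancy, empirical distributions, halfspace depth, convex position, product measures.

## 1. Introduction and main results

Let $X_1,X_2,\dots$ be independent $\mathbb R^k$-valued random variables with distribution $\mu$, and let $\mu_n$ be the empirical distribution of the first $n$ of them. Writing $\mathscr C_k$ for the class of convex Borel sets, one defines the isotrope discrepancy by

$$D_n\equiv\sup_{C\in\mathscr C_k}|\mu_n(C)-\mu(C)|.$$

For $k\ge2$ it need not tend to zero. Conditions for convergence are given by Ranga Rao (1962) and by Elker, Pollard and Stute (1979).

Stute (1977) obtained rates under two hypotheses. The first is that

$$\mu\le R\,\sigma_1\otimes\cdots\otimes\sigma_k \tag{1}$$

for some $R<\infty$ and probability measures $\sigma_i$ on $\mathbb R$. For nonatomic $\sigma_i$ and $k\ge3$ he proved that

$$D_n=O\big((\log n/n)^{1/k}\big)\quad\text{a.s.}, \tag{2}$$

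and he asked whether any such $\mu$ attains the order $n^{-1/k}$. The second hypothesis is that $\mu$ has a bounded Lebesgue density of compact support. In that case he obtained $O((\log n/n)^{2/(k+1)})$ for $k\ge4$.

The logarithm in the second result has since been removed, by chaining with the entropy estimate of Bronshtein (1976). See Han (2021) and Kur, Dagan and Rakhlin (2019), who also treat log-concave distributions. For the uniform distribution the order $n^{-2/(k+1)}$ is exact, by Schmidt (1975). The same chaining, with the bracketing bound for lower layers (Dudley (1999)), removes the logarithm from (2), since a closed convex set is an intersection of $2^k$ coordinatewise monotone sets.

These results give sufficient conditions for particular rates. We look for the property of $\mu$ that determines the rate. For a finite Borel measure $\tau$, let $\|\tau\|$ be its total mass and let

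$$d_\tau(x)\equiv\inf\{\tau(H): H\text{ a closed halfspace},\ x\in H\}$$

be the halfspace depth. Call $\tau$ *$\delta$-shallow* if $d_\tau\le\delta$ holds $\tau$-almost everywhere, and put

$$w(\delta)=w_\mu(\delta)\equiv\sup\{\|\tau\|:\ 0\le\tau\le\mu,\ \tau\text{ is }\delta\text{-shallow}\},\qquad\delta>0.$$

The related quantity $\mu\{d_\mu\le\delta\}$ is the measure of the "wet part". It is used to study the convex hull of the whole sample by Bárány and Larman (1988), Bárány et al. (2020) and Pafis (2026). It does not control $D_n$, being only of order $\delta\log^{k-1}(1/\delta)$ for the uniform distribution on a cube. Hence the supremum over smaller measures is needed.

**THEOREM 1.1.** *For every distribution $\mu$ on $\mathbb R^k$ and every $n\ge1$,*

$$\frac1{800}\max_{1\le 2^j\le n}2^{j/2}w(2^{-j})-\frac12\ \le\ n^{1/2}\,\mathbb E D_n\ \le\ c_k\sum_{1\le 2^j\le n}2^{j/2}w(2^{-j}), \tag{3}$$

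*where $c_k$ depends only on $k$.*

Thus $w$ always determines $\mathbb ED_n+n^{-1/2}$ within a factor $O(\log n)$. For polynomial rates slower than $n^{-1/2}$ there is no logarithmic loss, and the criterion can also be stated in terms of polyhedral approximation. Put

$$a(N)\equiv\sup_C\inf_P\mu(P\setminus C),$$

where $C$ runs over compact convex sets and $P\supset C$ over intersections of at most $N$ closed halfspaces.

**THEOREM 1.2.** *Let $\mu$ be any distribution on $\mathbb R^k$ and let $0<\beta<\frac12$. The following are equivalent:*

(a) $D_n=O(n^{-\beta})$ *almost surely;*

(b) $\mathbb ED_n=O(n^{-\beta})$;

(c) $w(\delta)=O(\delta^\beta)$ *as* $\delta\to0$;

(d) $a(N)=O(N^{-\beta/(1-\beta)})$.

*Statements* (a), (b), (c) *remain equivalent with $o$ in place of $O$. Furthermore, suppose that $w(\delta')\le K(\delta'/\delta)^\beta w(\delta)$ for some $K$ and all $0<\delta\le\delta'\le1$. Then almost surely $D_n/w(1/n)$ is bounded away from zero and infinity as $n\to\infty$.*

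Under hypothesis (1) we obtain more than the removal of the logarithm.

**THEOREM 1.3.** *Let $k\ge3$ and suppose that* (1) *holds, the $\sigma_i$ being allowed to have atoms. Then $\mathbb ED_n\le c_kR^{1-1/k}n^{-1/k}$ for all $n$, and*

$$n^{1/k}D_n\to0\quad\text{almost surely and in the mean.} \tag{4}$$

So no distribution satisfying (1) attains the order $n^{-1/k}$. Nevertheless (4) cannot be improved, even for products of bounded densities.

**THEOREM 1.4.** *Let $k\ge3$ and let $\eta_n>0$ tend to zero. There is a distribution $\sigma$ on $\mathbb R$ with Lebesgue density at most $1$ such that, for $\mu=\sigma\otimes\cdots\otimes\sigma$,*

$$\eta_n^{-1}n^{1/k}D_n\to\infty\quad\text{almost surely.}$$

REMARK. The sum in (3) cannot be replaced by its largest term, and Theorem 1.2 fails at $\beta=\frac12$. Let $\mu$ consist of atoms $p_l$, proportional to $l^{-2}$, on a circle. Then $w(\delta)=\sum_l\min(p_l,\delta)\asymp\delta^{1/2}$. On the other hand $D_n$ is the total variation distance, so $\mathbb ED_n\asymp\sum_l\min(p_l,(p_l/n)^{1/2})\asymp n^{-1/2}\log n$.

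## 2. Proof of Theorem 1.1

Throughout, $c$ denotes positive constants depending only on $k$, and $\mathrm{co}$ denotes convex hull.

The depth is upper semicontinuous in $x$. The infimum defining it may be restricted to halfspaces with $x$ on the boundary and normal in a countable dense set. Also, $D_n$ is measurable. Indeed, $\sup_C(\mu_n-\mu)(C)$ is attained at the hull of a subsample. The supremum of $(\mu-\mu_n)(C)$ may be taken over compact $C$, and is then lower semicontinuous in the sample.

The function $w_\mu(\delta)$ is defined for every finite $\mu$ and is nondecreasing in both arguments. For a probability measure and $\delta\le1$, the choice $\tau=\delta\mu$ gives $\delta\le w(\delta)\le1$. Since decreasing a measure decreases its depth, we have

$$\tau\{d_\tau\le\delta\}\le w_\mu(\delta)\qquad\text{for all }\tau\le\mu, \tag{5}$$

$$w_{b\mu}(\delta)=b\,w_\mu(\delta/b),\qquad w_{\mu+\nu}\le w_\mu+w_\nu. \tag{6}$$

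We begin with the lower bound. In a family of sets, the *private part* of a member consists of its elements that belong to no other member.

**LEMMA 2.1.** *Suppose that a finite set $S$ is covered by subsets of size at most $t$. Then some subfamily has private parts $A_j$ with $\sum_j|A_j|^{1/2}\ge|S|/(20t^{1/2})$.*

PROOF. Assume $S\ne\emptyset$. Cover $S$ greedily, always choosing a set that covers the most new elements. These gains are nonincreasing. Let phase $l\ge0$ consist of the steps with gain in $(4^{-l-1}t,4^{-l}t]$, and let $S_l$ be the set of elements first covered in that phase. Fix $l$ with $|S_l|\ge2^{-l-1}|S|$, and put $s=4^{-l}t$.

At most $4|S_l|/s$ sets are chosen in phase $l$. Each contains at most $s$ elements of $S_l$, because all of $S_l$ was uncovered when the phase began. So the number $m_i\ge1$ of these sets containing $i\in S_l$ has average at most $4$.

Keep each of these sets independently with probability $\frac14$. By Jensen's inequality, the expected number of elements of $S_l$ covered exactly once is at least

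$$\sum_{i\in S_l}\tfrac14(\tfrac34)^{m_i-1}\ge\tfrac{27}{256}|S_l|>\tfrac1{10}|S_l|.$$

Hence for some subfamily

$$\sum_j|A_j|^{1/2}\ge s^{-1/2}\sum_j|A_j\cap S_l|\ge\frac{|S_l|}{10s^{1/2}}\ge\frac{|S|}{20t^{1/2}}.\qquad\square$$

**LEMMA 2.2.** *For $1/n\le\delta\le1$ one has $n^{1/2}\mathbb ED_n\ge w(\delta)/(800\,\delta^{1/2})-\frac12$.*

PROOF. Let $\xi_i$ be independent symmetric signs, independent of everything else. The usual desymmetrization inequality gives

$$R_n\equiv\mathbb E\sup_C\Big|\sum_{i\le n}\xi_i1_C(X_i)\Big|\le2n\,\mathbb ED_n+n^{1/2}. \tag{7}$$

Let $\tau\le\mu$ be $\delta$-shallow. Mark each index $i\le n$ independently with probability $(d\tau/d\mu)(X_i)$, and put $t=6n\delta$. Let $S$ consist of those marked $i$ for which some closed halfspace $H_i\ni X_i$ contains at most $t$ marked observations.

Given that $i$ is marked and given $X_i$, there is almost surely a closed halfspace containing $X_i$ of $\tau$-measure at most $2\delta$. The expected number of marked observations in it is at most $1+2n\delta\le t/2$. Markov's inequality gives $\mathbb E|S|\ge n\|\tau\|/2$.

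Fix the sample and the marks, and apply Lemma 2.1 to the sets $\{l\in S:X_l\in H_i\}$. Let $C$ be the complement of the union of those $H_j$ in the subfamily for which $\sum_{i\in A_j}\xi_i<0$. Then $C$ is convex and is independent of the signs outside $\bigcup A_j$. By Khintchine's inequality,

$$\mathbb E_\xi\sum_{i\le n}\xi_i1_C(X_i)=\sum_j\mathbb E_\xi\Big(\sum_{i\in A_j}\xi_i\Big)^+\ge\frac14\sum_j|A_j|^{1/2}\ge\frac{|S|}{80t^{1/2}}.$$

Thus $R_n\ge\|\tau\|(n/\delta)^{1/2}/400$, and (7) completes the proof. □

For the upper bound we count subsamples in convex position. The next lemma is a weak form of estimates of Hayakawa, Lyons and Oberhauser (2023). Its proof is the sampling argument of Gärtner and Welzl (2001). Put $q=k+1$.

**LEMMA 2.3.** *If $Y_1,Y_2,\dots$ are independent with distribution $\pi$, then for all $x$ and $m\ge1$,*

$$d_\pi(x)\,\mathbb P(x\notin\mathrm{co}\{Y_1,\dots,Y_m\})\le q/(m+1).$$

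PROOF. Suppose that $x$ is outside the hull, and let $z$ be the nearest point of the hull. With conditional probability at least $d_\pi(x)$ we have $\langle Y_{m+1}-x,z-x\rangle\le0$. In that case adding $Y_{m+1}$ strictly decreases the distance from $x$ to the hull. By Carathéodory's theorem, at most $q$ of the $m+1$ points have the property that their deletion increases this distance. The assertion follows by exchangeability. □

The next two lemmas follow the container method of Kleitman and Winston (1982), Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015). The first plays the role of balanced supersaturation in Morris and Saxton (2016). It surrounds many points $x$ by measures $\kappa_x$ without using any point too often.

**LEMMA 2.4.** *Let $\pi$ be a distribution with $w_\pi(\theta)\le\frac18$, where $0<\theta\le1$, and put $M=\lceil8q/\theta\rceil$. There are a Borel set $G$ with $\pi(G)\ge\frac12$ and a Borel function $h(x,y)\in[0,2M]$ such that the measures $\kappa_x=h(x,\cdot)\pi$ satisfy*

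$$\|\kappa_x\|\le q\ \text{ for all }x,\qquad\int h(x,y)\,\pi(dx)\le9q\ \text{ for all }y,\qquad d_{\kappa_x}(x)\ge\tfrac14\ \text{ for }x\in G.$$

PROOF. Let $\pi(B)\ge\frac78$, and let $Y_1,\dots,Y_M$ be independent with distribution $\pi(\cdot\mid B)$. Write $p^B(x)$ for the probability that their hull contains $x$. By (5), the depth with respect to $\pi|_B$ exceeds $\theta$ on a set of $\pi$-measure at least $\frac34$. On that set $p^B\ge\frac78$, by Lemma 2.3. So $\int p^B\,d\pi\ge\frac58$.

Let $I$ be the first subset of $\{1,\dots,M\}$, in a fixed ordering, with $|I|\le q$ and $x\in\mathrm{co}\{Y_i:i\in I\}$. Put $I=\emptyset$ if there is none. The measure $A\mapsto\mathbb E|\{i\in I:Y_i\in A\}|$ has the $\pi$-density

$$h^B(x,y)=\frac{1_B(y)}{\pi(B)}\sum_{i\le M}\mathbb P(i\in I\mid Y_i=y)\le2M.$$

Its total mass is at most $q$. It gives mass at least $p^B(x)$ to every closed halfspace containing $x$.

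Now define successively, for $j=1,\dots,M$,

$$B_j=\Big\{y:\ M^{-1}\sum_{i<j}\int h^{B_i}(x,y)\,\pi(dx)\le8q\Big\}.$$

By Markov's inequality, $\pi(B_j)\ge\frac78$. Put $h=M^{-1}\sum_jh^{B_j}$. The $j$th term contributes at most $2$ to $\int h(x,y)\pi(dx)$, and it contributes nothing once the running total exceeds $8q$. So this integral is at most $8q+2\le9q$.

Finally, $d_{\kappa_x}(x)\ge p(x)\equiv M^{-1}\sum_jp^{B_j}(x)$. Since $p\le1$ and $\int p\,d\pi\ge\frac58$, the set $G=\{p\ge\frac14\}$ has measure at least $\frac12$. □

A finite set or tuple is in *convex position* if none of its entries lies in the hull of the others.

**LEMMA 2.5.** *There are $K\ge1$ and $0<\gamma<1$, depending only on $k$, with the following property. Under the hypotheses of Lemma 2.4 one can assign to each finite $F\subset\mathbb R^k$ a set $A(F)$, depending measurably on $F$, such that*

(i) $\pi(A(F))\le1-\gamma$;

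(ii) *every finite $S$ in convex position has a subset $F$ with $|F|\le K/\theta$ and $S\setminus F\subset A(F)$.*

PROOF. Put $r=8q^2$. For $x\in G$ let $Y_1^x,Y_2^x,\dots$ be independent with distribution $\bar\kappa_x=\kappa_x/\|\kappa_x\|$, and define

$$\phi_x(F)=\sum_{i=0}^{r-1}\mathbb P\big(x\in\mathrm{co}(F\cup\{Y_1^x,\dots,Y_i^x\})\big),\qquad\Phi(F)=\int_G\phi_x(F)\,\pi(dx).$$

Both are nondecreasing in $F$ and take values in $[0,r]$. Let

$$A(F)=\{y\notin\mathrm{co}\,F:\ \Phi(F\cup\{y\})-\Phi(F)<1/(128M)\}.$$

For (ii), start with $F=\emptyset$ and add points of $S$ as long as one of them increases $\Phi$ by at least $1/(128M)$. This stops after at most $128Mr\le K/\theta$ steps, where $K=1152qr$. By convex position, no remaining point of $S$ lies in $\mathrm{co}\,F$. So all remaining points lie in $A(F)$.

For (i) we shall take $\gamma\le\frac14$, so we may assume $\pi(\mathrm{co}\,F)\le\frac14$. Put $g_x(y)=\phi_x(F\cup\{y\})-\phi_x(F)$. For $x\in G\setminus\mathrm{co}\,F$ the sum telescopes:

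$$\int g_x\,d\bar\kappa_x=\mathbb P\big(x\in\mathrm{co}(F\cup\{Y_1^x,\dots,Y_r^x\})\big)\ge\tfrac12.$$

The inequality follows from Lemma 2.3 and $d_{\bar\kappa_x}(x)\ge1/(4q)$. Moreover $\|\kappa_x\|\ge\frac14$ on $G$, and $\pi(G\setminus\mathrm{co}\,F)\ge\frac14$. Therefore

$$u(y)\equiv\int_Gg_x(y)h(x,y)\,\pi(dx)$$

has $\pi$-integral at least $\frac1{32}$. Since $u\le9qr$, the set $\{u\ge\frac1{64}\}$ has measure at least $\gamma\equiv1/(576qr)$. This set is disjoint from $A(F)$, because $\Phi(F\cup\{y\})-\Phi(F)\ge u(y)/(2M)$. □

Let $\mathscr P_l$ be the set of $l$-tuples in convex position. For a finite measure $\nu$ put

$$Z(\nu)=1+\sum_{l\ge1}\nu^{\otimes l}(\mathscr P_l)/l!,$$

and write $L_J=\log Z(2^J\mu)$ and $w_j=w(2^{-j})$.

**LEMMA 2.6.** *For all $J\ge0$ one has $L_J\le c\sum_{j=0}^J(1+J-j)2^jw_j$.*

PROOF. Put $m=2^J$ and

$$z(b)=\sup\{\log Z(m\nu):\nu\le\mu,\ \|\nu\|\le b\}.$$

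This function is nondecreasing, and $z(b)\le mb$.

Let $\delta=2^{-j}$ with $1\le j\le J$, and let $\nu\le\mu$ have mass $b\ge8w_j$. By (6), Lemma 2.5 applies to $\pi=\nu/b$ with $\theta=\delta/b\le\frac18$. Summing over the possible positions of $F$ within a tuple gives

$$Z(m\nu)\le\sum_{i\le Kb/\delta}\frac{m^i}{i!}\int Z(m\nu|_{A(F)})\,\nu^{\otimes i}(dF)\le e^{z((1-\gamma)b)}\sum_{i\le Kb/\delta}\frac{(mb)^i}{i!}.$$

Since $m\delta\ge1$, the last sum is at most $(m\delta)^{Kb/\delta}e^{b/\delta}$. Consequently, for every $b>0$,

$$z(b)\le\max\{z(8w_j),\ z((1-\gamma)b)+K(1+J-j)2^jb\}.$$

Iterating until the argument falls below $8w_j$, we obtain

$$z(8w_{j-1})\le z(8w_j)+8K\gamma^{-1}(1+J-j)2^jw_{j-1}.$$

Now sum over $j$, using $L_J=z(8w_0)$ and $z(8w_J)\le8\cdot2^Jw_J$. □

The last step combines the double sampling of Vapnik and Chervonenkis (1971) with chaining.

**LEMMA 2.7.** *If $2^{J-1}\le n<2^J$, then $n^{1/2}\mathbb ED_n\le c\sum_{j=0}^{J+1}2^{-j/2}L_j$.*

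PROOF. Let $Y=(Y_1,Y_2,\dots)$ be an independent copy of $(X_1,X_2,\dots)$. Let $\Delta_m\ge2$ be the number of sets $\{i\le m:Y_i\in C\}$ with $C\in\mathscr C_k$. Each such set is determined by the vertices of the hull of its points. Hence $\mathbb E\Delta_m\le Z(m\mu)$, and so $\mathbb E\log\Delta_{2^j}\le L_j$.

Let $U_m$ be the maximum of $|\{i\le m:X_i\in C\setminus C'\}|$ over those $C,C'\in\mathscr C_k$ for which $C\setminus C'$ contains none of $Y_1,\dots,Y_m$. Fix these $2m$ observations and interchange each pair $X_i,Y_i$ independently with probability $\frac12$. A given set of $u$ observations then lies entirely on the $X$-side with probability at most $2^{-u}$. Differences of convex sets cut out at most $\Delta^2$ sets of observations, where $\Delta$ is distributed as $\Delta_{2m}$. So the conditional mean of $2^{U_m}$ is at most $\Delta^2$, and Jensen's inequality gives

$$\mathbb EU_{2^j}\le3L_{j+1}. \tag{8}$$

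For $C\in\mathscr C_k$ put $C_j=\mathrm{co}(C\cap\{Y_1,\dots,Y_{2^j}\})$ and $C_{-1}=\emptyset$. Put $e_j=2^{-j}\mathbb E(U_{2^j}\mid Y)$ and $e_{-1}=1$. Then $\mu(C\setminus C_j)\le e_j$ for every $C$, and $\mathbb Ee_{j-1}\le6\cdot2^{-j}L_j$ for $j\ge0$. Moreover,

$$D_n\le\sum_{j=0}^J\max_C|(\mu_n-\mu)(C_j\setminus C_{j-1})|+U_{2^J}/n+e_J.$$

Given $Y$, the $j$th maximum involves at most $\Delta_{2^j}$ sets, each of measure at most $e_{j-1}$. By Bernstein's inequality its conditional mean is at most

$$c\,(e_{j-1}\,n^{-1}\log\Delta_{2^j})^{1/2}+c\,n^{-1}\log\Delta_{2^j}.$$

By the Cauchy–Schwarz inequality and $2^j\le2n$, its mean is at most $cn^{-1/2}2^{-j/2}L_j$. By (8), the last two terms together have mean at most $6L_{J+1}/n$. □

We can now prove (3). The left inequality is Lemma 2.2. Lemmas 2.6 and 2.7, with the convergence of $\sum_l(1+l)2^{-l/2}$, give

$$n^{1/2}\mathbb ED_n\le c\sum_{j=0}^{J+1}2^{j/2}w_j.$$

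Since $w_j$ is nonincreasing, the last two terms are at most a constant multiple of the term with $j=J-1$. This proves Theorem 1.1. □

## 3. Proof of Theorem 1.2

Changing one observation changes $D_n$ by at most $1/n$. The inequality of McDiarmid (1989) therefore gives $\mathbb P(|D_n-\mathbb ED_n|>t)\le2e^{-2nt^2}$. By the Borel–Cantelli lemma,

$$|D_n-\mathbb ED_n|\le(\log n/n)^{1/2}\quad\text{for all large }n,\text{ a.s.} \tag{9}$$

Since $\beta<\frac12$, this shows that (a) and (b) are equivalent. Lemma 2.2 with $\delta=1/n$ gives

$$\mathbb ED_n\ge w(1/n)/800-\tfrac12n^{-1/2}, \tag{10}$$

so (b) implies (c). The converse follows from (3), because $2^{j(1/2-\beta)}$ grows geometrically. The same arguments apply with $o$ in place of $O$.

Under the additional hypothesis on $w$, the sum in (3) is $O(n^{1/2}w(1/n))$. Taking $\delta'=1$ in that hypothesis gives $w(1/n)\ge n^{-\beta}/K$. The last assertion of the theorem now follows from (9) and (10).

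It remains to treat (d).

**LEMMA 3.1.** *Let $\tau\le\mu$ be $\delta$-shallow. There is a compact convex set $C$, possibly empty, which lies in every closed halfspace carrying $\tau$ and satisfies*

$$\|\tau\|\le\mu(P\setminus C)+2(k+1)N\delta$$

*for every intersection $P\supset C$ of at most $N$ closed halfspaces.*

PROOF. Let $\mathscr H$ be the family of open halfspaces of $\tau$-measure at most $2\delta$, and let $C$ be the complement of their union. Then $C$ is closed and convex, and it lies in every closed halfspace carrying $\tau$. It is bounded because $\tau$ is finite. Every point of depth at most $\delta$ belongs to a member of $\mathscr H$, so $\tau(C)=0$.

Let $H$ be the complement of one of the halfspaces defining $P$. Every compact convex subset of $H$ is covered by $\mathscr H$. By Helly's theorem it is covered by $k+1$ members of $\mathscr H$. Hence $\tau(H)\le2(k+1)\delta$, and the assertion follows. □

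Taking $N=\lceil\delta^{\beta-1}\rceil$ shows that (d) implies (c).

Conversely, suppose that $w(\delta)\le K\delta^\beta$ for $\delta\le1$. Let $C$ be compact and convex, and start with $P=\mathbb R^k$. As long as $\mu(P\setminus C)>K2^{-j\beta}$, some $x\in P\setminus C$ has depth greater than $2^{-j}$ with respect to $\mu|_{P\setminus C}$. Intersecting $P$ with a closed halfspace that contains $C$ but not $x$ then reduces $\mu(P\setminus C)$ by more than $2^{-j}$. So $O(2^{j(1-\beta)})$ halfspaces reduce this measure from $K2^{-(j-1)\beta}$ to $K2^{-j\beta}$. Summing over $j$ gives (d). □

We record one consequence of Lemma 3.1. By Dudley (1974), for $0<\varepsilon\le1$ every nonempty compact convex $C\subset[0,1]^k$ is contained in an intersection of at most $c\varepsilon^{-(k-1)/2}$ halfspaces that lies within distance $\varepsilon$ of $C$. The excess volume is at most $c\varepsilon$, by Steiner's formula. The choice $\varepsilon=\delta^{2/(k+1)}$ gives

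$$w_\mu(\delta)\le c\,\delta^{2/(k+1)}\quad\text{if }\mu\text{ is uniform on a cube.} \tag{11}$$

With (6) and Theorem 1.2, this recovers the known rate $O(n^{-2/(k+1)})$ for bounded densities of compact support when $k\ge4$.

## 4. Proof of Theorem 1.3

We must show that $w_\nu(\delta)=o(\delta^{1/k})$ for $\nu=\sigma_1\otimes\cdots\otimes\sigma_k$. The main case is that of a singular factor. There a failure of the estimate produces a measure on a convex surface, and we show that this measure cannot exist.

Let $F_i$ and $Q_i$ be the distribution and quantile functions of $\sigma_i$. We use the diagonal argument of Stute (1977), Lemma 2.4. If the unit cube is divided into $m^k$ equal cubes, then for each $s\in\{-1,1\}^k$ these form at most $km^{k-1}$ diagonal chains in direction $s$.

**LEMMA 4.1.** *For every finite product measure $\nu$ on $\mathbb R^k$, $k\ge1$, one has $w_\nu(\delta)\le c\|\nu\|^{1-1/k}\delta^{1/k}$.*

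PROOF. By (6) we may assume that the factors are probability measures, and then that $\delta\le1$. Let $\tau=g\nu$ be $\delta$-shallow, with $0\le g\le1$. Put $Q=(Q_1,\dots,Q_k)$, and let $\tilde\tau$ have Lebesgue density $g\circ Q$ on $(0,1)^k$. Then $Q$ maps $\tilde\tau$ to $\tau$.

Let $A_s$ be the set of $u$ such that the closed orthant with apex $u$ and direction $s$ has $\tilde\tau$-measure at most $\delta$. A closed halfspace containing $x$ contains a closed orthant with apex $x$, and the $Q_i$ are nondecreasing. So the $2^k$ sets $A_s$ together carry $\tilde\tau$.

In a chain of direction $s$, the first cube meeting $A_s$ has mass at most $m^{-k}$, and all later cubes together have mass at most $\delta$. Hence $\|\tau\|\le2^kkm^{k-1}(m^{-k}+\delta)$. Take $m=\lceil\delta^{-1/k}\rceil$. □

Together with (3), this proves the bound for $\mathbb ED_n$ in Theorem 1.3. Now put

$$\ell(\nu)=\limsup_{\delta\to0}\delta^{-1/k}w_\nu(\delta).$$

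When the $\sigma_i$ are nonatomic probability measures, a *cell of order $m$* will mean a product of open intervals $\{(l_i-1)/m<F_i<l_i/m\}$, $1\le l_i\le m$. Each cell has $\nu$-measure $m^{-k}$. At any boundary point of a compact convex set $C$, some open orthant misses $C$. A cell containing such a point is therefore the last one meeting $C$ on some diagonal chain. Thus, in every dimension $k\ge1$,

$$\partial C\text{ meets at most }k2^km^{k-1}\text{ cells of order }m,\quad\text{and hence}\quad\nu(\partial C)=0. \tag{12}$$

**LEMMA 4.2.** *Let $k\ge2$, let the $\sigma_i$ be nonatomic probability measures of compact support, and suppose that $\ell(\nu)>0$. Then the boundary of some compact convex set $C$ carries a finite measure $\rho\ne0$ whose marginal on any $k-1$ coordinates is absolutely continuous with respect to the corresponding marginal of $\nu$.*

PROOF. Choose $\delta_n\to0$ and $\delta_n$-shallow $\tau_n\le\nu$ such that the masses of $\rho_n=\delta_n^{-1/k}\tau_n$ are bounded away from zero. They are bounded above by Lemma 4.1. Passing to a subsequence, we have $\rho_n\to\rho\ne0$ weakly. Put $C=\mathrm{co}(\operatorname{supp}\rho)$.

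Suppose that some $x\in\operatorname{supp}\rho$ is interior to $C$. Then the hull of finitely many points $z_i\in\operatorname{supp}\rho$ contains a ball $B(x,2\eta)$. Every closed halfspace meeting $B(x,\eta)$ contains one of the open balls $B(z_i,\eta)$. So for large $n$, $d_{\rho_n}$ is bounded below on $B(x,\eta)$ by a fixed positive number, and $\rho_n(B(x,\eta))>0$. This contradicts the fact that $d_{\rho_n}\le\delta_n^{1-1/k}$ holds $\rho_n$-almost everywhere. Hence $\rho$ is carried by $\partial C$.

If $B$ is a product of open sets, Lemma 4.1 applied to $\nu|_B$ gives

$$\rho(B)\le\liminf\rho_n(B)\le c\,\nu(B)^{1-1/k}. \tag{13}$$

In particular, the $i$th one-dimensional marginal of $\rho$ is absolutely continuous with respect to $\sigma_i$. So the cells of each order carry $\rho$.

Let $\rho'$ and $\nu'$ be the marginals obtained by deleting one coordinate. Let $E$ be a union of $N$ cells of order $m$ in $\mathbb R^{k-1}$, and suppose that $n_l$ of the cells above the $l$th of them meet $\partial C$. These $n_l$ cells form a product of open sets. By (13), Hölder's inequality and (12),

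$$\rho'(E)\le c\sum_{l\le N}(n_lm^{-k})^{1-1/k}\le c\,m^{1-k}N^{1/k}\Big(\sum_ln_l\Big)^{1-1/k}\le c\,\nu'(E)^{1/k}.$$

Both $\rho'$ and $\nu'$ are carried by the set where each $F_i(x_i)$ is irrational and $Q_i(F_i(x_i))=x_i$. On that set, the finite unions of cells of orders $2,4,8,\dots$ form an algebra generating the Borel sets. By the monotone class theorem the last inequality holds for all Borel $E$. Thus $\rho'\ll\nu'$. □

We shall use two facts about a nonatomic distribution $\sigma$ on $\mathbb R$. Both follow from Lebesgue's differentiation theorems by the quantile transformation.

First, if $f\in L^1(\sigma)$, then for $\sigma$-almost every $x$ the $\sigma$-averages of $f$ over $[x,x+r]$ and $[x-r,x]$ are defined and tend to $f(x)$ as $r\downarrow0$.

Second, $\liminf_{r\downarrow0}\sigma[x,x+r]/r>0$ for $\sigma$-almost every $x$, because the quantile function has a finite derivative almost everywhere.

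**LEMMA 4.3.** *Let $\sigma$ be a nonatomic distribution on $\mathbb R$ and $E$ a compact Lebesgue null set. Suppose that for some $K\ge1$*

$$\sigma[x,x+r]\le K\sigma[x',x'+Kr]\qquad\text{for all }x,x'\in E,\ 0<r\le1/K. \tag{14}$$

*Then $\sigma(E)=0$.*

PROOF. Otherwise we can choose $x\in E$ with $\liminf_{r\downarrow0}\sigma[x,x+r]/r>0$ and

$$\sigma([x,x+r]\setminus E)/\sigma[x,x+r]\to0\quad\text{as }r\downarrow0. \tag{15}$$

Put $m(t)=\inf_{x'\in E}\sigma[x',x'+t]$. By (14), $\liminf_{t\downarrow0}m(t)/t>0$. So for every sufficiently small $t_0>0$ the number $b=\inf_{0<t\le t_0}m(t)/t$ is positive. Choose $t\le t_0$ with $m(t)\le2bt$, and put $r=t/K$. By (14),

$$\sigma[x,x+r]\le Km(t)\le2K^2br.$$

On the other hand, $(x,x+r)\setminus E$ is a disjoint union of open intervals with left endpoints in $E$. Their lengths $r_j$ add up to $r$, since $E$ is Lebesgue null. Therefore

$$\sigma([x,x+r]\setminus E)\ge\sum_jm(r_j)\ge br.$$

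The ratio in (15) is thus at least $1/(2K^2)$ for arbitrarily small $r$, a contradiction. □

**LEMMA 4.4.** *Let $k\ge3$ and let the $\sigma_i$ be nonatomic probability measures of compact support. If $\operatorname{supp}\sigma_1$ is Lebesgue null, then $\ell(\nu)=0$.*

PROOF. Suppose not, and take $\rho$ and $C$ from Lemma 4.2. Write points as $(x,y,z)$ with $z\in\mathbb R^{k-2}$, and let $\rho_z$ be the conditional distribution of $(x,y)$ given $z$ under $\rho$. Apply the absolute continuity in Lemma 4.2 to the coordinates $(x,z)$ and $(y,z)$. It shows that, for almost every $z$, the two marginals of $\rho_z$ are absolutely continuous with respect to $\sigma_1$ and $\sigma_2$.

By (12) in dimension $k-2$, almost every $z$ is interior to the projection of $C$. For such $z$, a hyperplane supporting $C$ at $(x,y,z)$ has a normal whose first two components do not both vanish. So $\rho_z$ is carried by the boundary of the planar section of $C$ at $z$.

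This boundary is covered by finitely many lines parallel to the axes and countably many graphs of monotone bi-Lipschitz functions on open intervals. The lines are $\rho_z$-null. Consider one of these functions $g$, and let $s=1$ if it increases and $s=-1$ if it decreases. Let $\alpha$ be the first marginal of the restriction of $\rho_z$ to the graph of $g$. Then $\alpha\ll\sigma_1$ and $\alpha g^{-1}\ll\sigma_2$.

For $\alpha$-almost every $x$, with $y=g(x)$, one-sided differentiation shows that the ratios

$$\frac{\alpha[x,x+r]}{\sigma_1[x,x+r]}\qquad\text{and}\qquad\frac{\alpha g^{-1}(y+s[0,r])}{\sigma_2(y+s[0,r])}$$

have finite positive limits as $r\downarrow0$. Since $g$ is bi-Lipschitz, there is then an integer $K\ge1$ such that, for $0<r\le1/K$,

$$\sigma_1[x,x+r]\le K\sigma_2(y+s[0,Kr]),\qquad\sigma_2(y+s[0,r])\le K\sigma_1[x,x+Kr]. \tag{16}$$

Let $T_{K,s}$ be the set of all $(x,y)$ satisfying (16) for $0<r\le1/K$. It is closed, because $F_1$ and $F_2$ are continuous, and it does not depend on $z$. We have shown that the countable union of these sets carries the $(x,y)$-marginal of $\rho$.

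Since $k\ge3$, that marginal is absolutely continuous with respect to $\sigma_1\otimes\sigma_2$, by Lemma 4.2. So some $T_{K,s}$ has positive $\sigma_1\otimes\sigma_2$-measure. By Fubini's theorem there is a $y$ for which the compact Lebesgue null set

$$E=\{x\in\operatorname{supp}\sigma_1:(x,y)\in T_{K,s}\}$$

has $\sigma_1(E)>0$. For $x,x'\in E$, combine the first inequality in (16) at $(x,y)$ with the second at $(x',y)$. This gives (14) with $K^2$ in place of $K$, contradicting Lemma 4.3. □

We now show that $\ell(\nu)=0$ for every finite product measure $\nu$ when $k\ge3$. By Lebesgue decomposition and regularity, each $\sigma_i$ is, apart from a remainder of arbitrarily small mass, a finite sum of measures of three kinds:

1. point masses;
2. measures with a bounded Lebesgue density of compact support;
3. nonatomic measures whose support is compact and Lebesgue null.

By (6), $\ell$ is subadditive. By Lemma 4.1, the products involving a remainder contribute arbitrarily little. So it suffices to treat products of factors of these kinds, which by (6) we may normalize.

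If one factor is a point mass, the measure lies in a coordinate hyperplane. A shallow measure carried by that hyperplane is also shallow relative to it, so Lemma 4.1 in dimension $k-1$ gives $w_\nu(\delta)=O(\delta^{1/(k-1)})$. If all factors are of the second kind, (11) gives $w_\nu(\delta)=O(\delta^{2/(k+1)})$. Both bounds are $o(\delta^{1/k})$. In the remaining case Lemma 4.4 applies, after a permutation of the coordinates.

Hence (1) implies $w_\mu(\delta)=o(\delta^{1/k})$. Theorem 1.2 with $\beta=1/k$ now yields (4). □

## 5. Proof of Theorem 1.4

We stretch the coordinates exponentially. A related device is the stretched grid of Bukh, Matoušek and Nivasch (2011). For $M\ge1$ let $\sigma^M$ be the distribution of $e^{MU}$, where $U$ is uniform on $[0,1]$. Its density is $1/(Mx)\le1$ on $[1,e^M]$. Let $\nu^M$ be the product of $k$ copies of $\sigma^M$.

**LEMMA 5.1.** *For $k\ge3$ and $M^{-k}\le\delta\le1$ one has $w_{\nu^M}(\delta)\ge c\,\delta^{1/k}$.*

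PROOF. Put $\varepsilon=\delta^{1/k}\ge1/M$ and

$$A=\Big\{u\in[0,1]^k:\ 1\le\sum_iu_i\le1+\varepsilon\Big\}.$$

This set has volume at least $c\varepsilon$. Let $\tau\le\nu^M$ be the image of Lebesgue measure on $A$ under $u\mapsto(e^{Mu_i})_{i\le k}$.

The image $x$ of a point $u\in A$ lies in the halfspace $H=\{y:\sum_iy_i/x_i\le k\}$. Suppose that the image of $v\in A$ also lies in $H$. Then $v_i-u_i\le M^{-1}\log k\le\varepsilon\log k$ for every $i$. Since $\sum_i(v_i-u_i)\ge-\varepsilon$, we also have $v_i-u_i\ge-\varepsilon(1+(k-1)\log k)$.

So $v$ is confined to a cube of side $\varepsilon(1+k\log k)$, and $\tau(H)\le(1+k\log k)^k\delta$. Therefore $(1+k\log k)^{-k}\tau$ is $\delta$-shallow. □

Increasing $\eta_n$ if necessary, we may assume that $\eta_n\ge1/\log(n+1)$. Choose $1\le M_1<M_2<\cdots$, tending to infinity, such that

$$\eta_n\le j^{-1}2^{-(j+1)k}\qquad\text{for all }n>M_j^k.$$

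Put $\sigma=\sum_{j\ge1}2^{-j}\sigma^{M_j}$. Its density is at most $1$, and $\mu=\sigma\otimes\cdots\otimes\sigma$ satisfies $\mu\ge2^{-(j+1)k}\nu^{M_{j+1}}$ for every $j$.

A $\delta$-shallow measure remains $\delta$-shallow when multiplied by a number less than one. So for $M_j^k<n\le M_{j+1}^k$, Lemma 5.1 gives

$$n^{1/k}w_\mu(1/n)\ge c\,2^{-(j+1)k}\ge c\,j\,\eta_n.$$

Thus $\eta_n^{-1}n^{1/k}w_\mu(1/n)\to\infty$. Since $k\ge3$, the error terms in (9) and (10) are $o(\eta_nn^{-1/k})$, and the theorem follows. □
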